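# One Induction for Four Patterns: A Short Convergence Proof for Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—The FedUC clustering method of Ma, Xu, Xu, Liu and Huang rests on a convergence bound for four inter-cluster aggregation patterns: centralized or decentralized, and synchronous or asynchronous. The original proof combines an intra-cluster estimate with four separate derivations and three auxiliary inductions. We give a self-contained proof in which one short induction covers all four patterns. Recording each model only when it is created makes the error recursion time-invariant, even in the decentralized asynchronous case. Some parts of the printed statements are false. We give counterexamples to those parts, prove corrected versions, and retain all other constants and the full range of learning rates.

**Index Terms**—Federated learning, Hierarchical aggregation, Convergence analysis, Staleness, Non-IID.

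## 1 Introduction

In hierarchical federated learning, clusters of workers train models and the clusters' aggregators combine them. The aggregators communicate through a server or along a graph, with or without synchronization. This gives four patterns, called CenSyn, CenAsy, DecSyn and DecAsy. The main result of Ma et al. [1, Theorems 1–4, collected in Eq. (49)] is that the output of each pattern satisfies

$$\mathbb E[F(\mathbf w)]-F^*\le \kappa\,(F(\mathbf w_0)-F^*)+\delta,$$

with an explicit convergence factor $\kappa$ and residual error $\delta$. A proof must handle three effects.

- **Biased Gradients:** A cluster descends its own loss rather than the global loss $F$.
- **Stale Models:** An aggregation may use models trained from old versions.
- **Topology:** The error of one cluster spreads to others through the graph.

Our contributions are the following.

- We handle staleness and topology together, by one induction with a fixed nonnegative matrix. It replaces Lemmas 2–4 of [1] and the separate unrolling of the synchronous recursions. No result is imported.
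- We obtain the printed $\kappa$ and $\delta$ for CenSyn and DecSyn, the printed $\delta$ for CenAsy, and the printed $\kappa$ for DecAsy. We make explicit two points that the proof in [1] already uses: sample losses are convex, and the gradient divergence is squared.
- The other two printed expressions are false, so we prove corrected ones. The exponent for CenAsy must count aggregations rather than gradient steps. The residual for DecAsy must account for errors that travel more than one hop. Counterexamples show that none of these four points can be left as printed.

## 2 Related Works

The closest analyses are [1] and its successors. Air-FedGA [2] reuses the scalar lemma of [1] for a centralized asynchronous scheme. DySTop [3] reuses its time-dependent matrices for a decentralized one. We know of no earlier simplification covering the four bounds. Other analyses of asynchronous or hierarchical training, such as [4][5], concern different updates and give different bounds.

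For training inside a cluster, our Lemma 1 condenses the argument of [1] and uses the same ingredients. Its second-moment estimate is that of Nguyen et al. [6], which we prove by subtracting a linear function as in Johnson and Zhang [7]. Its treatment of bias is standard; see [8].

For aggregation between clusters, the underlying technique comes from the classical theory of asynchronous contractions [9][10]. Our Lemma 2 is a componentwise variant of the delay lemma of Feyzmahdavian, Aytekin and Johansson [11]; see also [12, Lemma 3.1]. Related arguments appear for positive delay systems [13] and asynchronous decentralized gradient descent [14]. A scalar lemma applied to the worst cluster would lose the dependence of $\delta$ on the topology, which the componentwise form keeps. Our contribution is the reduction of all four patterns to this one statement, summarized in Table 1.

TABLE 1: Structure of the two proofs.

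| Step | In [1] | Here |
|---|---|---|
| Intra-cluster | Eqs. (13)–(25) and a lemma from [6] | Lemma 1 |
| CenSyn | Eqs. (26)–(27) | Lemma 2 |
| CenAsy | Appendix A and Eqs. (28)–(33) | Lemma 2 |
| DecSyn | Appendix B and Eqs. (34)–(40) | Lemma 2 |
| DecAsy | Appendix C and Eqs. (41)–(48), with five sequences of matrices and vectors | Lemma 2 |

Section 3 fixes the model, and Section 4 contains the entire proof. Section 5 justifies the corrections, and Section 6 concludes.

## 3 Hierarchical Aggregation Model

We recall the losses (Section 3.1) and the updates (Section 3.2) analyzed in [1].

### 3.1 Loss Functions

Worker $i$ has a finite dataset, and its loss $f_i(\mathbf w)$ is the average of its sample losses $f_i(\mathbf w;\zeta)$. The workers form clusters $\mathcal V_1,\dots,\mathcal V_M$, holding $D_1,\dots,D_M>0$ samples. With the weights in Table 2, the cluster losses and the global loss are

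$$F_j=\sum_{i\in\mathcal V_j}\phi_j^i f_i,\qquad F=\sum_j\beta_jF_j .$$

TABLE 2: Notation.

| Symbol | Meaning |
|---|---|
| $\phi_j^i$ | Worker $i$'s share of the data in cluster $j$ |
| $\beta_j$, $\mathbf B$ | Cluster $j$'s share of all data; the row vector of these shares |
| $\mathcal S_j$ | Aggregator $j$ together with its neighbors |
| $\mathbf S=(\sigma_j^k)$ | Row-stochastic matrix with $\sigma_j^k=D_k/\sum_{l\in\mathcal S_j}D_l$ for $k\in\mathcal S_j$, and $0$ otherwise |
| $f_i^*,F_j^*,F^*$ | Minimum values of $f_i,F_j,F$ |
| $\mathbf v_i^*$, $g_i^*$ | Minimizer of $f_i$; $g_i^*=\mathbb E\Vert\nabla f_i(\mathbf v_i^*;\zeta)\Vert^2$ |
| $e(\mathbf w)$, $e_0$ | The error $\mathbb E[F(\mathbf w)]-F^*$; the initial error $e(\mathbf w_0)$ |

### 3.2 Training Procedure

#### 3.2.1 Intra-cluster Aggregation

As in the analysis of [1], each local update is followed by an intra-cluster aggregation. One step of cluster $j$ is therefore

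$$\mathbf w\mapsto\mathbf w-\eta\mathbf g,\qquad \mathbf g=\sum_{i\in\mathcal V_j}\phi_j^i\nabla f_i(\mathbf w;\zeta_i),$$

with fresh uniform samples $\zeta_i$. We write $U_j(\mathbf w)$ for the result of $T'$ such steps.

#### 3.2.2 Inter-cluster Aggregation

There are $R$ inter-cluster aggregations, and $T=RT'$. We index a model by its *version*, the number of the aggregation that created it. Thus our $\mathbf w_r$ is $\mathbf w_{rT'}$ in [1]. Every model of version $0$ equals $\mathbf w_0$. Eqs. (7)–(12) of [1], with the weights used in its analysis, become

$$
\begin{aligned}
&\textbf{CenSyn:}&&\mathbf w_r=\textstyle\sum_k\beta_kU_k(\mathbf w_{r-1}),\\
&\textbf{CenAsy:}&&\mathbf w_r=(1-\beta_{j_r})\mathbf w_{r-1}+\beta_{j_r}U_{j_r}(\mathbf w_{\omega_r}),\\
&\textbf{DecSyn:}&&\mathbf w_r^j=\textstyle\sum_{k\in\mathcal S_j}\sigma_j^kU_k(\mathbf w^k_{r-1})\quad\text{for every }j,\\
&\textbf{DecAsy:}&&\mathbf w_r^j=\textstyle\sum_{k\in\mathcal S_j}\sigma_j^kU_k(\mathbf w^k_{\omega_r^k})\quad\text{for }j=j_r\text{ only}.
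\end{aligned}
$$

Here $j_r$ is the active aggregator, and $\omega_r,\omega_r^k$ are the versions from which its inputs were trained. Let $\tau$ be the maximum staleness, called $\tau_{max}$ in [1]. This means that all these versions, including the one with $k=j_r$, lie in

$$W_r=\{s\ge0:\ r-1-\tau\le s\le r-1\}.$$

The centralized patterns output $\mathbf w_R$. The decentralized patterns output $\overline{\mathbf w}_R=\sum_j\beta_j\mathbf w^j_{\ell_j}$, where $\ell_j$ is the last version created by aggregator $j$.

We interpret the participation frequencies $\psi_j$ as the proofs in [1] use them.

- In CenAsy, the $\omega_r$ are fixed, and $j_r$ is drawn with probabilities $\psi_j$, independently of the other draws and of the samples. This is the averaging performed in [1, Eq. (31)].
- In DecAsy, the schedule is arbitrary but fixed, and aggregator $j$ is active $\psi_jR$ times.

Section 5.3 examines other interpretations.

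## 4 Convergence Analysis

After the assumptions (Section 4.1), we prove two lemmas and read off the four bounds (Section 4.2).

### 4.1 Assumptions

**Assumption 1** (Smoothness): *Every sample loss has an $L$-Lipschitz gradient.*

**Assumption 2** (Strong convexity): *Every $f_i$ is $\mu$-strongly convex, where $\mu>0$.*

**Assumption 3** (Sample convexity): *Every sample loss is convex.*

Assumption 3 is not listed in [1], but Eq. (18) there relies on it.

Throughout, $0<\eta\le\mu/(2L^2)$. Let $\xi_j$ bound $\mathbb E\|\nabla F(\mathbf w)-\nabla F_j(\mathbf w)\|^2$ at each iterate $\mathbf w$ where cluster $j$ takes a step. In CenAsy, this expectation is conditional on $j$ being drawn. In particular, any uniform bound on the squared divergence along the trajectory will do. The constants of [1] are

$$C_j=2L^2\eta^2\Big(F_j^*-\sum_{i\in\mathcal V_j}\phi_j^if_i^*\Big)+L\eta^2\sum_{i\in\mathcal V_j}\phi_j^ig_i^*,\qquad \Gamma_j=\frac\eta2\xi_j+C_j,$$

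$$\rho_0=1-\mu\eta,\qquad q=\rho_0^{T'},\qquad \delta_j=\frac{1-q}{\mu\eta}\Gamma_j,\qquad \boldsymbol\Delta=[\delta_1,\dots,\delta_M]^\top .$$

We have $0<q<1$. Also $\delta_j\ge0$, because the minimum of an average is at least the average of the minima.

### 4.2 Derivation of the Bounds

#### 4.2.1 Intra-cluster Aggregation

**Lemma 1:** *Whenever cluster $j$ trains a model $\mathbf w$,*

$$e(U_j(\mathbf w))\le q\,e(\mathbf w)+\delta_j .$$

*Proof:* For a function $h$ with minimum value $h^*$,

$$2\mu(h(\mathbf w)-h^*)\le\|\nabla h(\mathbf w)\|^2\le2L(h(\mathbf w)-h^*).\tag{1}$$

The left inequality holds if $h$ is $\mu$-strongly convex, and the right one if $h$ is $L$-smooth. They follow by minimizing the quadratic lower and upper bounds for $h$ at $\mathbf w$.

Condition on the current iterate $\mathbf w$. The function $h_\zeta(\mathbf u)=f_i(\mathbf u;\zeta)-\langle\nabla f_i(\mathbf v_i^*;\zeta),\mathbf u\rangle$ is $L$-smooth and convex. It is minimized at $\mathbf v_i^*$, and its mean over $\zeta$ is $f_i$. Hence (1) gives

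$$\mathbb E\|\nabla f_i(\mathbf w;\zeta)\|^2\le2\mathbb E\|\nabla h_\zeta(\mathbf w)\|^2+2g_i^*\le4L(f_i(\mathbf w)-f_i^*)+2g_i^* .$$

Average over the cluster using convexity of $\|\cdot\|^2$. Then apply (1) to $F_j$ and use $2L^2\eta\le\mu$:

$$\frac{L\eta^2}2\mathbb E\|\mathbf g\|^2\le2L^2\eta^2(F_j(\mathbf w)-F_j^*)+C_j\le\frac\eta2\|\nabla F_j(\mathbf w)\|^2+C_j .$$

Since $F$ is $L$-smooth and $\mathbb E\mathbf g=\nabla F_j(\mathbf w)$,

$$
\begin{aligned}
\mathbb EF(\mathbf w-\eta\mathbf g)&\le F(\mathbf w)-\eta\langle\nabla F(\mathbf w),\nabla F_j(\mathbf w)\rangle+\frac\eta2\|\nabla F_j(\mathbf w)\|^2+C_j\\
&=F(\mathbf w)-\frac\eta2\|\nabla F(\mathbf w)\|^2+\frac\eta2\|\nabla F(\mathbf w)-\nabla F_j(\mathbf w)\|^2+C_j .
\end{aligned}
$$

Applying (1) to $F$ and taking full expectations gives $e(\mathbf w-\eta\mathbf g)\le\rho_0e(\mathbf w)+\Gamma_j$. Iterate this $T'$ times. □

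#### 4.2.2 Inter-cluster Aggregation

Since $F$ is convex, the error of an average is at most the average of the errors. Together with Lemma 1, this will put every pattern in the form (2) below. The numbers $Q_j(r)$ need not be defined for all pairs $(j,r)$, so idle aggregators require no bookkeeping.

**Lemma 2:** *Let $\mathbf A$ be a nonnegative square matrix whose rows all sum to $\theta\in(0,1]$. Let $\mathbf c\ge0$ be a vector and let $\varepsilon\ge0$. Suppose that $Q_j(0)\le\varepsilon$ for all $j$, and that each defined $Q_j(r)$ with $r\ge1$ satisfies*

$$Q_j(r)\le\sum_{k:\,A_{jk}>0}A_{jk}Q_k(s_k)+c_j\tag{2}$$

*for some $s_k\in W_r$, which may depend on $j$ and $r$. Then*

$$Q_j(r)\le\theta^{\frac r{1+\tau}}\varepsilon+(\mathbf z_r)_j,\qquad\text{where }\ \mathbf z_r=\sum_{n=0}^{r-1}\mathbf A^n\mathbf c .$$

*Proof:* We use induction on $r$, the case $r=0$ being assumed. The vectors $\mathbf z_r$ are nondecreasing and $r-1-\tau\le s_k\le r-1$, so

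$$Q_k(s_k)\le\theta^{\frac r{1+\tau}-1}\varepsilon+(\mathbf z_{r-1})_k .$$

Substitute this into (2), and use $\sum_kA_{jk}=\theta$ and $\mathbf A\mathbf z_{r-1}+\mathbf c=\mathbf z_r$. □

In the next four proofs, $\varepsilon=e_0$. For the centralized patterns, $\mathbf A$ is a scalar and $Q(r)=e(\mathbf w_r)$. For the decentralized patterns, $Q_j(r)=e(\mathbf w_r^j)$ whenever that model exists. The theorems are numbered as in [1].

#### 4.2.3 Bound for CenSyn

**Theorem 1:** *The output of CenSyn obeys*

$$e(\mathbf w_R)\le\rho_0^Te_0+\frac{1-\rho_0^T}{\mu\eta}\sum_j\beta_j\Gamma_j .$$

*Proof:* Convexity and Lemma 1 give (2) with $A=q$, $c=\sum_j\beta_j\delta_j$ and $\tau=0$. Apply Lemma 2, noting that $q^R=\rho_0^T$. □

#### 4.2.4 Bound for CenAsy

**Theorem 2:** *Put $b=\sum_j\psi_j\beta_j$ and $\rho=[1-(1-q)b]^{1/(1+\tau)}$. The output of CenAsy obeys*

$$e(\mathbf w_R)\le\rho^Re_0+\frac{\sum_j\psi_j\beta_j\Gamma_j}{\mu\eta\,b}.$$

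*Proof:* Convexity, Lemma 1 and averaging over $j_r$ give

$$Q(r)\le(1-b)Q(r-1)+bq\,Q(\omega_r)+c,\qquad c=\sum_j\psi_j\beta_j\delta_j .$$

Replacing $Q(r-1)$ and $Q(\omega_r)$ by the larger of the two gives (2) with $A=1-(1-q)b$. Apply Lemma 2 and $z_R\le c/(1-A)$. □

#### 4.2.5 Bound for DecSyn

**Theorem 3:** *The output of DecSyn obeys*

$$e(\overline{\mathbf w}_R)\le\rho_0^Te_0+\sum_{n=0}^{R-1}q^n\mathbf B\mathbf S^{n+1}\boldsymbol\Delta .$$

*Proof:* Convexity and Lemma 1 give (2) with $\mathbf A=q\mathbf S$, $\mathbf c=\mathbf S\boldsymbol\Delta$ and $\tau=0$. Apply Lemma 2 with $\theta=q$, and average with the weights $\beta_j$. □

#### 4.2.6 Bound for DecAsy

**Theorem 4:** *The output of DecAsy obeys*

$$e(\overline{\mathbf w}_R)\le\sum_j\beta_j\rho_0^{\frac{\psi_jT}{1+\tau}}e_0+\sum_{n=0}^{R-1}q^n\mathbf B\mathbf S^{n+1}\boldsymbol\Delta .$$

*Proof:* Inequality (2) holds with the same $\mathbf A$ and $\mathbf c$ as for DecSyn, and with $s_k=\omega_r^k$. Aggregator $j$ is active $\psi_jR$ times, so $\psi_jR\le\ell_j\le R$. Lemma 2 therefore gives $Q_j(\ell_j)\le q^{\psi_jR/(1+\tau)}e_0+(\mathbf z_R)_j$. Average with the weights $\beta_j$. □

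## 5 Comparison with the Printed Statements

This section is not needed for the proof. It justifies our hypotheses (Section 5.1), the two changed expressions (Section 5.2), and our reading of the schedules (Section 5.3).

### 5.1 The Hypotheses

**Example 1** (The divergence must be squared): In [1], $\xi_j$ is defined without the square. Take two clusters, each with one worker and one sample, and let $F_1=\frac12(w-2a)^2$ and $F_2=(w+a)^2$. Start at the optimum $w_0=0$, with $T=T'=2$.

CenSyn outputs $a\eta^2$, whose error is $\frac34a^2\eta^4$. Here $e_0=C_j=0$, so the bound with unsquared divergence is proportional to $|a|$. It fails for large $a$.

**Example 2** (Assumption 3 cannot be dropped): Take one cluster of two workers. Each samples independently from the two losses $\frac12(\mu x^2+y^2)\pm xy$. Let $\mu=1/20$, $L=2$ and $\eta=2\mu^2<\mu/(2L^2)$. Assumptions 1 and 2 hold, and $\Gamma_1=0$. One step from $(1,0)$ has error

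$$\frac\mu2(1-\mu\eta)^2+\frac{\eta^2}4=(1-\mu\eta)e_0+\frac{\mu\eta^3}4 .$$

All four printed bounds equal $(1-\mu\eta)e_0$ in this case.

### 5.2 The Two Corrected Expressions

**Example 3** (The exponent for CenAsy): Theorem 2 of [1] has $\rho^T$ in place of $\rho^R$, although its recursion is applied only $R$ times. Take one cluster with all sample losses $w^2/2$, and let $w_0\ne0$, $T'=3$, $R=1$ and $\tau=0$. The error is $(1-\eta)^6e_0$, while the printed bound is $(1-\eta)^9e_0$.

Examples 4 and 5 share a setting. Every sample loss in cluster $j$ is $\frac12(w-a_j)^2$, where $\sum_j\beta_ja_j=0$. We take $L=\mu=1$, $w_0=0$ and $T'=1$. Then $q=1-\eta$ and

$$e_0=0,\qquad e(w)=\tfrac12\mathbb Ew^2,\qquad\Gamma_j=\tfrac\eta2a_j^2,\qquad U_j(w)=qw+(1-q)a_j .$$

**Example 4** (The residual for DecAsy): The residual printed in [1, Theorem 4] is

$$\sum_j\beta_j\frac{1-q^{\psi_jR}}{1-q}(\mathbf S\boldsymbol\Delta)_j\ \le\ \frac{\mathbf B\mathbf S\boldsymbol\Delta}{1-q}.\tag{3}$$

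Take a path of aggregators $0,1,\dots,2500$. Let $D_0=50$ and $a_0=1$, and let $D_j=1$ and $a_j=-1/50$ for $j\ge1$. Since $(\mathbf B\mathbf S)_0\le\beta_0+\beta_1=1/50$, the right side of (3) is $\frac12\sum_k(\mathbf B\mathbf S)_ka_k^2<0.011$.

Activate the aggregators cyclically, so that staleness is bounded. The vector

$$\mathbf u=(1-q)\sum_{n\ge0}q^n\mathbf S^{n+1}\mathbf a$$

satisfies $\mathbf u=\mathbf S(q\mathbf u+(1-q)\mathbf a)$. Apply Lemma 2 to $|w_r^j-u_j|$, with $\mathbf A=q\mathbf S$ and $\mathbf c=0$. It shows that $\overline w_R\to\mathbf B\mathbf u$.

The matrix $\mathbf S$ is irreducible and aperiodic. By detailed balance, its stationary distribution is $\pi_j\propto D_j\sum_{k\in\mathcal S_j}D_k$, so $\pi_0=2550/10098>1/4$. Hence, as $\eta\to0$,

$$\mathbf B\mathbf u\to\sum_j\pi_ja_j>\frac14-\frac1{50}=0.23 .$$

For small $\eta$ and large $R$, the error thus exceeds $0.026$, and the printed bound fails.

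**Remark 1:** *The discrepancy enters between Eqs. (43) and (44) of [1]. The diagonal matrices used there replace a neighbor's error by the active aggregator's own error. If $\mathbf B\mathbf S=\mathbf B$, or if all $\Gamma_j$ are equal, the residual in our Theorem 4 tends to the right side of (3) as $R\to\infty$.*

### 5.3 The Schedules

**Example 5** (Participation in CenAsy): Let each cluster train from the version created at its previous participation. The printed residual then fails for both natural meanings of $\psi_j$.

*(i) Empirical frequencies.* Take $\beta=(1/4,3/4)$ and $\mathbf a=(3,-1)$. Let cluster 2 participate $n$ times and then cluster 1 participate $m$ times. The iterates stay in $[-1,3]$. Each participation of cluster 1 after its first multiplies $3-w$ by $1-\eta/4$. So the final error exceeds $2$ for some $m$ independent of $n$. The printed residual tends to $1/2$ as $n\to\infty$.

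*(ii) Independent draws that also determine the staleness.* Let $G$ be the mean global model, and $H_j$ the mean of the version held by cluster $j$. One aggregation acts by

$$G\mapsto\sum_j\psi_jN_j,\qquad H_j\mapsto(1-\psi_j)H_j+\psi_jN_j,\qquad N_j=(1-\beta_j)G+\beta_jU_j(H_j).$$

On $G$ and the $H_j$ with $\psi_j>0$, this map is a contraction in the maximum norm. At its fixed point, $G$ is the average of the $a_j$ with weights proportional to $\psi_j\beta_j/(1-q\beta_j)$.

Take $\beta=(0.8,0.1,0.1)$, $\mathbf a=(1,0,-8)$ and $\psi=(1/33,32/33,0)$. The fixed value of $G$ tends to $9/17$ as $\eta\to0$. For small $\eta$ and large $R$, the error is therefore at least $G^2/2>0.14$. The printed residual is $0.1$.

**Remark 2:** *For every fixed CenAsy schedule with empirical frequencies $\psi_j$, Theorem 2 still holds with the same $\rho^R$ and with residual $K=\max_j\Gamma_j/(\mu\eta)$.*

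To see this, put $\lambda=q^{1/(1+\tau)}$ and $p_r=\prod_{s=1}^r(1-\beta_{j_s}+\beta_{j_s}\lambda)$. Each factor lies in $[\lambda,1]$, so $qp_{\omega_r}\le\lambda p_{r-1}$. Convexity, Lemma 1 and induction give $e(\mathbf w_r)\le p_re_0+K$. Finally, $p_R\le(1-b+b\lambda)^R\le\rho^R$, by the AM–GM inequality and concavity of $x^{1/(1+\tau)}$.

**Example 6** (Staleness in DecAsy): An idle aggregator's model cannot be counted as fresh. Take two adjacent clusters with equal data sizes and all sample losses $w^2/2$. Let $w_0\ne0$, $T'=1$ and $\eta=1/4$, and activate only the first cluster. Its model tends to $qw_0/(2-q)=3w_0/5$, so the output error tends to $16e_0/25$. Counting the idle model as fresh would give $\tau=0$ and a printed bound tending to $e_0/2$.

## 6 Conclusion

The four convergence bounds behind FedUC, with the corrections above, follow from two facts. Training contracts the error up to an additive term, and averaging does not increase the average error. When models are indexed by their creation, these facts give a delayed recursion with a constant matrix, and one induction solves it for every pattern. In particular, the two decentralized patterns have the same residual bound, and staleness appears explicitly only in the convergence factor.

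## References

[1] Q. Ma, Y. Xu, H. Xu, J. Liu, and L. Huang, "FedUC: A unified clustering approach for hierarchical federated learning," *IEEE Transactions on Mobile Computing*, 2024, doi:10.1109/TMC.2024.3366947.

[2] Q. Ma, J. Zhou, X. Hou, J. Liu, H. Xu, J. Miao, and Q. Jia, "Air-FedGA: A grouping asynchronous federated learning mechanism exploiting over-the-air computation," in *IPDPS*, 2025, arXiv:2507.05704.

[3] Y. Shi, Q. Ma, Y. Xu, J. Zhou, M. Hu, Y. Liao, and H. Xu, "DySTop: Dynamic staleness control and topology construction for asynchronous decentralized federated learning," arXiv:2508.01996, 2025.

[4] M. Even, A. Koloskova, and L. Massoulié, "Asynchronous SGD on graphs: A unified framework for asynchronous decentralized and federated optimization," arXiv:2311.00465, 2023.

[5] K. Wang and C. W. Tan, "Hierarchical asynchronous federated learning over space-air-ground integrated networks," arXiv:2611.01025, 2026.

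[6] L. M. Nguyen, P. H. Nguyen, M. van Dijk, P. Richtárik, K. Scheinberg, and M. Takáč, "SGD and Hogwild! Convergence without the bounded gradients assumption," in *ICML*, 2018, pp. 3750–3758.

[7] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," in *NIPS*, 2013, pp. 315–323.

[8] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," arXiv:2008.00051, 2020.

[9] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra and its Applications*, vol. 2, pp. 199–222, 1969.

[10] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[11] H. R. Feyzmahdavian, A. Aytekin, and M. Johansson, "A delayed proximal gradient method with linear convergence rate," in *IEEE MLSP*, 2014, pp. 1–6.

[12] H. R. Feyzmahdavian and M. Johansson, "Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees," arXiv:2109.04522, 2021.

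[13] H. R. Feyzmahdavian, T. Charalambous, and M. Johansson, "Asymptotic stability and decay rates of homogeneous positive systems with bounded and unbounded delays," arXiv:1406.7210, 2014.

[14] X. Wu, C. Liu, S. Magnússon, and M. Johansson, "Delay-agnostic asynchronous distributed optimization," arXiv:2303.18034, 2023.
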